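\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx,float}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\Jf}{\mathbf Jf}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\wn}[1]{[\![#1]\!]}

\title{On the Exact Last-Iterate Rates for Misspecified\\ Variational Inequalities with Streaming Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

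\begin{document}
\maketitle

\begin{abstract}
We study monotone Lipschitz variational inequalities (VIs) on a compact set, where the operator and the smooth convex constraints depend on an unknown parameter. The parameter solves a strongly monotone secondary VI and is learned by stochastic approximation, one sample per iteration. We determine the exact worst-case order of the last-iterate KKT residual of the single-loop augmented Lagrangian method of Dey, Ahmadi, Yazdandoost Hamedani and Jalilzadeh. We assume Slater's condition, a small constant step size, and capped multipliers; the cap is unnecessary if one Slater point serves all parameters. If the data are Lipschitz in the parameter and the noise is a martingale difference with bounded conditional variance, the order after $K$ iterations is $K^{-2/5}$. This is polynomially slower than the statistically optimal order $K^{-1/2}$, which is attained by learning first and optimizing afterwards. If the true parameter is a fixed distance from the boundary and the data are $C^s$ in the parameter, $1\le s\le2$, the order is $K^{-\min\{1/2,\,2s/(s+4)\}}$. On this class the simultaneous scheme is therefore optimal exactly when $s\ge4/3$. The loss comes from a resonance between the learner and the decision iterates. Feeding the method the running average of the estimates restores the order $K^{-1/2}$ without either additional assumption.
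\end{abstract}

\section{Introduction}\label{sec:intro}
An equilibrium model often has to be used before its coefficients are known. One can estimate the coefficients first and solve the model afterwards. One can also run the two processes together, so that each decision step uses the newest estimate. The second approach is the subject of the literature on \emph{misspecified} problems \cite{JS,AS,AAS,AY,DAYJ}. It is most attractive when data keep arriving and a decision is needed at every moment. The basic question is then whether the \emph{current} decision is as accurate as the data seen so far allow.

We answer this question for the model and the method of Dey et al.\ \cite{DAYJ}. The task is to find $x^*\in\mathcal X(\theta^*)$ with
\begin{equation}\label{eq:PVI}
F(x^*,\theta^*)^\top(y-x^*)\ge0\quad\forall y\in\mathcal X(\theta^*),\qquad
\mathcal X(\theta)\triangleq\{x\in X\mid f_j(x,\theta)\le0,\ j=1,\dots,J\},
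\end{equation}
where $\theta^*\in\Theta$ solves
\begin{equation}\label{eq:SVI}
H(\theta^*)^\top(\vartheta-\theta^*)\ge0\quad\forall\vartheta\in\Theta .
\end{equation}
As in \cite{DAYJ}, the maps $F$ and $f_j$ can be evaluated exactly at any given parameter. The map $H$ represents the data, and we observe it only through one noisy evaluation per iteration. The learning error $\|\theta_k-\theta^*\|$ is then of order $k^{-1/2}$, so it is not even square summable.

\subsection{Literature Review}
\textbf{Misspecified Optimization and VIs.} For deterministic learning, Ahmadi and Shanbhag \cite{AS} prove convergence of extragradient and regularized schemes. Aybat et al.\ \cite{AAS} treat misspecified conic constraints, and Ahmadi and Yazdandoost Hamedani \cite{AY} treat saddle point problems. The closest work to ours is \cite{DAYJ}. It combines the forward-reflected-backward step of Malitsky and Tam \cite{MT} with a linearized augmented Lagrangian (see also \cite{Xu}). It obtains ergodic $\mathcal O(1/K)$ bounds on infeasibility and on a relaxed Minty gap, assuming that $\sum_k\|\theta_k-\theta^*\|$ and $\sum_k(k+1)^2\|\theta_k-\theta^*\|^2$ are finite. Stochastic learning is studied by Jiang and Shanbhag \cite{JS}, who also allow noise in $F$. They use vanishing step sizes and a known feasible set, and their rate for merely monotone VIs requires weak sharpness. For VIs with correctly specified functional constraints, see \cite{BDK,ZHM,WLO}.

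\textbf{Last Iterates and Perturbations.} Without perturbations, extragradient, optimistic and reflected gradient methods have last-iterate rates of order $K^{-1/2}$ \cite{GPD,GTG,COZ,CZ,TN}. Bravo et al.\ \cite{BCP} bound the residual of inexact fixed-point iterations in terms of the sizes of the errors. For games that converge to a limit, Duvocelle et al.\ \cite{DMSV} assume strict monotonicity, and Feng et al.\ \cite{Feng} study bilinear games, with rates under summable perturbations. Recent last-iterate results for stochastic VIs \cite{KA,ZLS} concern fresh, unbiased noise in the operator. The error caused by a learned parameter is different: it is conditionally biased and persists for many iterations.

\subsection{Research Gap and Our Contribution}
To our knowledge, no last-iterate rate is known for \eqref{eq:PVI} with a sampled learning problem. We obtain matching upper and lower bounds on the KKT residual. They hold under Assumptions \ref{as:main}, \ref{as:noise} and \ref{as:step}: compact sets, a monotone Lipschitz operator, smooth convex constraints, Slater's condition, strongly monotone learning with noise of bounded conditional variance, a small constant step size, and either capped multipliers or a Slater point common to all parameters.
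\begin{enumerate}[(i)]
\item With Lipschitz dependence on $\theta$, the worst-case rate of the method of \cite{DAYJ} is $\Theta(K^{-2/5})$. If $\theta^*$ may lie on the boundary of $\Theta$, this remains true for affine data.
\item If $\theta^*$ is a fixed distance from the boundary and the dependence is $C^s$, $s\in[1,2]$, the worst-case rate is $\Theta(K^{-\min\{1/2,\,2s/(s+4)\}})$.
\item No method that uses $K$ samples has a worst-case rate better than $K^{-1/2}$. The method attains this rate in the setting of (i) once its input $\theta_k$ is replaced by the running average of the estimates.
\end{enumerate}
Thus simultaneous learning loses nothing in the rate for sufficiently smooth models with an interior parameter, although the decision steps are constant and nothing is averaged. Under the usual Lipschitz hypothesis it is polynomially worse than learn-then-optimize (Remark \ref{rem:seq}). The lower bounds use instances that depend on $K$. In (i) and (ii) their noise is bounded, and its size may depend on time and on the current estimate. Table \ref{tab} compares the results.

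The upper bounds come from one estimate (Lemma \ref{lem:window}). It treats separately a small irregular part of the learner's motion, a martingale part, and a predictable drift.

\begin{table}[H]
\centering\footnotesize
\caption{Guarantees for misspecified convex or monotone problems.}\label{tab}
\begin{tabularx}{\textwidth}{|l|c|c|X|}
\hline
Reference & Misspec.\ constraints & Noisy learning & Guarantee\\\hline
\cite{AAS} (optimization) & yes & no & $\mathcal O(\log K/K)$, two loops\\\hline
\cite{JS} (VI) & no & yes & $\mathcal O(\sqrt{\log K/K})$ under weak sharpness\\\hline
\cite{DAYJ} (VI) & yes & no & $\mathcal O(1/K)$, ergodic relaxed gap\\\hline
This work, Lipschitz & yes & yes & $\Theta(K^{-2/5})$, last iterate\\\hline
This work, $C^s$, interior $\theta^*$ & yes & yes & $\Theta(K^{-\min\{1/2,\,2s/(s+4)\}})$, last iterate\\\hline
This work, averaged input & yes & yes & $\Theta(K^{-1/2})$, last iterate\\\hline
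\end{tabularx}
\end{table}

\subsection{Motivating Example}
\paragraph{A price-capped Cournot market with streaming observations:}
We adapt the example of \cite{DAYJ}. Firms choose outputs $x_i\in[0,\mathrm{Cap}_i]$ at smooth convex costs $c_i$. The price is $a-\theta^*\mathbf 1^\top x$, with an unknown slope in a compact interval $\Theta\subset\R_+$, and it may not exceed $\bar p$. This gives
\[
F_i(x,\theta)=c_i'(x_i)+\theta(x_i+\mathbf 1^\top x)-a,\qquad f(x,\theta)=a-\theta\,\mathbf 1^\top x-\bar p .
\]
Suppose that bounded i.i.d.\ quantity--price pairs $(Q_k,p_k)$ arrive from comparable markets, with $\E[p_k\mid Q_k]=a-\theta^*Q_k$ and $\E Q_k^2>0$. Then $Q_k(p_k-a+\theta Q_k)$ is an unbiased estimate of $H(\theta)=\E[Q_k^2](\theta-\theta^*)$. The data are affine in $\theta$. If $\theta^*$ is interior and the cap can be met strictly, our results show that the current outputs and the current multiplier have residual $\mathcal O(K^{-1/2})$.

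\paragraph{Outline of the paper:}
Section \ref{sec:prelim} gives the assumptions and the error measure, and Section \ref{sec:alg} gives the algorithm. Sections \ref{sec:conv} and \ref{sec:lower} state the upper and lower bounds, whose proofs are in the Appendix.

\section{Preliminaries and Assumptions}\label{sec:prelim}
\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\Pi_S$ for projection, $\mathcal N_S$ for the normal cone, and $\|v\|_{L^2}=(\E\|v\|^2)^{1/2}$. Let $f=(f_1,\dots,f_J)^\top$, and let $\Jf$ be its Jacobian in $x$. The \emph{data} are $\Psi\triangleq(F,f,\Jf)$, measured by the sum of the three norms.

\begin{assumption}\label{as:main}\leavevmode
\begin{enumerate}[(i)]
\item $X\subset\R^n$ and $\Theta\subset\R^m$ are nonempty, compact and convex.
\item For each $\theta\in\Theta$, $F(\cdot,\theta)$ is monotone and $L_F$-Lipschitz on $X$.
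\item $f$ is continuous on $\R^n\times\Theta$. Each $f_j(\cdot,\theta)$ is convex on $\R^n$ with an $L_{\nabla f}$-Lipschitz gradient.
\item For each $x\in X$, $\Psi(x,\cdot)$ is $L_\theta$-Lipschitz on $\Theta$.
\item $H$ is $L_H$-Lipschitz and $\mu_H$-strongly monotone on $\Theta$.
\item There are $\hat x\in X$ and $\varsigma>0$ with $f_j(\hat x,\theta^*)\le-\varsigma$ for all $j$.
\end{enumerate}
\end{assumption}
These are the hypotheses of \cite{DAYJ}, except that (iii) is imposed on $\R^n$ and (iv) explicitly includes the Jacobian. Let $D_X$ be the diameter of $X$. Let $M_F,M_f,M_{\nabla f},M_H$ bound $\|F\|,\|f\|_1,\|\Jf\|,\|H\|$ for $x\in X$ and $\theta\in\Theta$.

\begin{assumption}\label{as:noise}
At iteration $k$ the learner observes $H(\theta_k)+w_{k+1}$. The noise is adapted to a filtration $(\cF_k)$, with $\E[w_{k+1}\mid\cF_k]=0$ and $\E[\|w_{k+1}\|^2\mid\cF_k]\le\sigma^2$.
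\end{assumption}

\begin{definition}[Smoothness in the parameter]
For $s\in(1,2]$, the data are $C^s$ if, for each $x\in X$, the map $\Psi(x,\cdot)$ has a derivative on $\Theta$ that is bounded by $L_s$ and is $(s-1)$-H\"older with constant $L_s$. For $s=1$ we require only Assumption \ref{as:main}(iv).
\end{definition}

\begin{definition}[KKT residual]
For $z=(x,\lambda)\in X\times\R^J_+$, let
\[
T(z)\triangleq\big(F(x,\theta^*)+\Jf(x,\theta^*)^\top\lambda,\ -f(x,\theta^*)\big),\qquad
\cR(z)\triangleq\operatorname{dist}\big(0,\ T(z)+\mathcal N_{X\times\R_+^J}(z)\big).
\]
\end{definition}
The residual is evaluated at the true parameter and vanishes exactly at the KKT points of \eqref{eq:PVI}. It controls both measures used in \cite{DAYJ}. Let $\mathcal X_\epsilon=\{y\in X\mid\mathbf 1^\top[f(y,\theta^*)]_+\le\epsilon\}$ and $\Gap_\epsilon(x)=\sup_{y\in\mathcal X_\epsilon}F(y,\theta^*)^\top(x-y)$.

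\begin{lemma}\label{lem:gap}
Under Assumption \ref{as:main}, for all $z=(x,\lambda)\in X\times\R_+^J$ and $\epsilon\ge0$,
\[
\mathbf 1^\top[f(x,\theta^*)]_+\le\sqrt J\,\cR(z),\qquad
\Gap_\epsilon(x)\le(D_X+\|\lambda\|)\cR(z)+\|\lambda\|\epsilon .
\]
\end{lemma}
\begin{proof}
Let $v=(v^x,v^\lambda)\in T(z)+\mathcal N_{X\times\R^J_+}(z)$. Normal vectors to $\R_+^J$ are nonpositive, so $f(x,\theta^*)\le-v^\lambda$. This gives the first bound. For $y\in X$, convexity of the $f_j$ gives
\begin{equation}\label{eq:test}
v^\top(z-(y,0))\ge T(z)^\top(z-(y,0))\ge F(x,\theta^*)^\top(x-y)-\lambda^\top f(y,\theta^*).
\end{equation}
The second bound follows by monotonicity of $F$.
\end{proof}

\section{The Method}\label{sec:alg}
Algorithm \ref{alg} uses the multiplier set $\mathcal M=[0,\bar\lambda]^J$, read as $\R_+^J$ if $\bar\lambda=\infty$. With Option I and $\bar\lambda=\infty$, it is Algorithm 1 of \cite{DAYJ} with a sampled learning step. Option II passes the Polyak--Juditsky average \cite{PJ} of the estimates to the decision step. Neither option averages the decisions.

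\begin{algorithm}[H]
\caption{Augmented Lagrangian method with a streaming learner}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in X$, $\theta_0\in\Theta$, $\gamma,\rho>0$, $\bar\lambda\in(0,\infty]$, and $\eta_k=1/(\mu_H(k+1))$
\State $x_{-1}\gets x_0$, $\hat\theta_{-1}\gets\theta_0$, $\lambda_0\gets0$
\For{$k=0,1,2,\dots$}
\State $\hat\theta_k\gets\theta_k$ (Option I)\quad or\quad $\hat\theta_k\gets\frac1{k+1}\sum_{i=0}^k\theta_i$ (Option II)
\State $g_k\gets2F(x_k,\hat\theta_k)-F(x_{k-1},\hat\theta_{k-1})$,\quad $\hat\lambda_k\gets\Pi_{\mathcal M}[\lambda_k+\rho f(x_k,\hat\theta_k)]$
\State $x_{k+1}\gets\Pi_X[x_k-\gamma(g_k+\Jf(x_k,\hat\theta_k)^\top\hat\lambda_k)]$
\State $\lambda_{k+1}\gets\Pi_{\mathcal M}[\lambda_k+\rho f(x_{k+1},\hat\theta_k)]$
\State $\theta_{k+1}\gets\Pi_\Theta[\theta_k-\eta_k(H(\theta_k)+w_{k+1})]$
\EndFor
\end{algorithmic}
\end{algorithm}

Early estimates may make the constraints infeasible for a random length of time. The cap keeps the multipliers bounded during that time.

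\begin{assumption}\label{as:step}
One of the following holds.
\begin{enumerate}[(a)]
\item $2M_FD_X/\varsigma\le\bar\lambda<\infty$. In this case put $\Lambda=J\bar\lambda$.
\item $\bar\lambda=\infty$, and $f_j(\hat x,\theta)\le-\varsigma$ for all $j$ and all $\theta\in\Theta$. In this case put
\[
\Lambda_0=3M_FD_X/\varsigma+J\rho\varsigma/2,\qquad
\Lambda=\rho M_f+\big(J(\Lambda_0^2+2\rho\varsigma\Lambda_0+\rho D_X^2/\gamma)\big)^{1/2}.
\]
\end{enumerate}
In addition,
\begin{equation}\label{eq:step}
4\big(\gamma L_F+3\sqrt{\gamma\rho}\,M_{\nabla f}\big)^2+32\gamma\Lambda L_{\nabla f}<1 .
\end{equation}
\end{assumption}
In both cases $\gamma\Lambda\to0$ as $\gamma\to0$. Hence, for every $\rho>0$, condition \eqref{eq:step} holds for all small $\gamma$. It involves neither the horizon nor the noise level.

\section{Convergence Analysis}\label{sec:conv}
Write $z_k=(x_k,\lambda_k)$. In the upper bounds, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $m,J,\gamma,\rho,\bar\lambda$, the diameters of $X$ and $\Theta$, and the constants of Section \ref{sec:prelim}.

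The first three lemmas concern only the decision steps. They hold under Assumptions \ref{as:main} and \ref{as:step} for \emph{any} adapted input sequence $(\hat\theta_k)$ in $\Theta$.

\begin{lemma}[Dual iterates]\label{lem:dual}
We have $\|\lambda_k\|_1\le\Lambda$ for all $k$. For $k\ge2$,
\[
\|\lambda_k-\hat\lambda_{k-1}\|\le\|\lambda_k-2\lambda_{k-1}+\lambda_{k-2}\|+\rho\|f(x_{k-1},\hat\theta_{k-1})-f(x_{k-1},\hat\theta_{k-2})\| .
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:dual}.\end{proof}

\begin{lemma}[Residual and step lengths]\label{lem:res}
For $K\ge2$,
\[
\cR(z_K)\le C\big(\|z_K-z_{K-1}\|+\|z_{K-1}-z_{K-2}\|+\|\hat\theta_{K-1}-\theta^*\|+\|\hat\theta_{K-2}-\theta^*\|\big).
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:res}.\end{proof}

To bound the step lengths, we compare the data used in the last $N$ iterations with data that move more regularly. A \emph{reference sequence} is a sequence $\Psi_k=\widetilde\Psi(\cdot,\vartheta_k)$, $K-N\le k\le K$. Here $(\vartheta_k)$ is adapted and $\Theta$-valued, and $\widetilde\Psi=(\tilde F,\tilde f,\mathbf J\tilde f)$ satisfies Assumption \ref{as:main}(ii)--(iv) with the same constants and bounds as $\Psi$. It is used only in the analysis. Its mismatch, increment and drift are
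\begin{gather*}
\xi_k\triangleq\Big\|\sup_{x\in X}\|\Psi_k(x)-\Psi(x,\hat\theta_k)\|\Big\|_{L^2},\qquad
\zeta_k\triangleq\Big\|\sup_{x\in X}\|\Psi_k(x)-\Psi_{k-1}(x)\|\Big\|_{L^2},\\
\nu_k\triangleq\sup_{\mathsf x}\big\|\E[\Psi_k(\mathsf x)-\Psi_{k-1}(\mathsf x)\mid\cF_{k-1}]\big\|_{L^2}.
\end{gather*}
The last supremum is over $\cF_{k-1}$-measurable random points $\mathsf x\in X$. Note that $\nu_k\le\zeta_k$.

\begin{lemma}[Window estimate]\label{lem:window}
For every $2\le N\le K$ and every reference sequence,
\[
\E\|z_K-z_{K-1}\|^2+\E\|z_{K-1}-z_{K-2}\|^2\le C\Big(\frac1N+\Xi^2\Big),
\]
where
\[
\Xi^2\triangleq\sum_{k=K-N}^K\xi_k^2+\sum_{k=K-N+1}^K\big(\zeta_k^2+N\nu_k^2\big).
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:window}.\end{proof}

Only the predictable drift is multiplied by the window length $N$. Each part of the main theorem follows from a different choice of reference sequence.

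\begin{theorem}[Convergence Rates]\label{thm:upper}
Suppose Assumptions \ref{as:main}, \ref{as:noise} and \ref{as:step} hold. For all $K\ge1$, Algorithm \ref{alg} satisfies the following.
\begin{enumerate}[(i)]
\item With Option I, $\|\cR(z_K)\|_{L^2}\le CK^{-2/5}$.
\item With Option I, suppose that the data are $C^s$ for some $s\in[1,2]$ and that $\Theta$ contains the ball of radius $R>0$ about $\theta^*$. Then
\[
\|\cR(z_K)\|_{L^2}\le CK^{-\min\{1/2,\ 2s/(s+4)\}},
\]
where $C$ also depends on $s$, $L_s$ and $R$.
\item With Option II, $\|\cR(z_K)\|_{L^2}\le CK^{-1/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

By Lemmas \ref{lem:gap} and \ref{lem:dual}, the same bounds hold for the infeasibility of $x_K$ and for its relaxed gap with $\epsilon=\sqrt J\cR(z_K)$.

\begin{remark}\label{rem:seq}
Suppose we first run $K$ learning steps and then run $K$ decision steps with the estimate frozen. Lemma \ref{lem:window} applies with $N=K$ and $\Xi=0$. By Lemma \ref{lem:res} and the learning bound \eqref{eq:sa}, this sequential scheme has residual $\mathcal O(K^{-1/2})$ under the assumptions of part (i).
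\end{remark}

\begin{remark}
The choice $\Psi_k=\Psi(\cdot,\theta^*)$ uses only the sizes of the learning errors. It gives $\E\cR(z_K)^2\le C(1/N+N/K)$ for $N\le K/2$, and hence only the rate $K^{-1/4}$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
We first explain the exponents informally. A mode of the method that rotates by an angle $\omega$ per step is damped at a rate of order $\omega^2$. A periodic input of size $\omega^2$ can therefore hold it at a constant amplitude, which leaves a residual of order $\omega$. During one period the learner diffuses over a distance $\delta\approx\omega^{-1/2}/K$. A $C^s$ function can turn this motion into a signal of size $\delta^s$ with a periodic mean, and a boundary can do so with size $\delta$. Solving $\delta^s=\omega^2$ gives $\omega=K^{-2s/(s+4)}$.

Call an instance \emph{normalized} if Assumptions \ref{as:main} and \ref{as:noise} hold with $n\le2$, $m=J=1$, $f\equiv-1$, $\mu_H=\varsigma=1$ and $|w_k|\le2$, and all its diameters, bounds and Lipschitz constants are at most $4$. On such instances $\Gap_0(x)\le4\cR(x,0)\le4\cR(x,\lambda)$, so a lower bound on the gap is also one on the residual.

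\begin{theorem}[Matching Lower Bounds]\label{thm:lower}
Fix $\gamma,\rho>0$, $\bar\lambda\in(0,\infty]$ and $s\in[1,4/3]$. There is $c>0$ such that the following hold for all sufficiently large $K$.
\begin{enumerate}[(i)]
\item There is a normalized instance, with $F$ affine in $(x,\theta)$ and $\theta^*$ on the boundary of $\Theta$, on which Option I has $\E\,\Gap_0(x_K)\ge cK^{-2/5}$.
\item There is a normalized instance with $C^s$ data, $L_s\le1$ and $R=1$, on which Option I has $\E\,\Gap_0(x_K)\ge cK^{-2s/(s+4)}$.
\item Consider any method that knows $F$ and $f$ and returns $x\in X$ after $K$ noisy evaluations of $H$. There is a normalized instance with affine data and $R=1$ on which $\E\,\Gap_0(x)\ge1/(16\sqrt K)$.
\end{enumerate}
In (i) and (ii) the algorithm starts from $x_0=0$ and $\theta_0=\theta^*$.
\end{theorem}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

Part (iii) covers $s\ge4/3$ and Option II. Hence every exponent in Theorem \ref{thm:upper} is exact.

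\begin{remark}
The noise in (i) and (ii) can be generated from i.i.d.\ samples. Add a noiseless parameter coordinate $\theta'\in[-1,1]$ with learning map $\frac32\theta'$ and initial value $1$. Its iterates are distinct, so they determine $k$. The noise then becomes a bounded function of the current estimate times an independent random sign. We do not determine the exact rate for the smaller class in which the vectors $w_k$ themselves are i.i.d.
\end{remark}

\appendix
\section{Proof of Lemma \ref{lem:dual}}\label{app:dual}
The bound on $\lambda_k$ is immediate in case (a). In case (b) we use a drift argument based on the Slater point, in the spirit of \cite{NO}. Let
\[
W_k=\frac{\|\lambda_k\|^2}{2\rho}+\frac{\|x_k-\hat x\|^2}{2\gamma},\qquad
\overline W=\frac{\Lambda_0^2}{2\rho}+\frac{D_X^2}{2\gamma}+\varsigma\Lambda_0 .
\]
We show by induction that $W_k\le\overline W$, which implies $\|\lambda_k\|_1\le\Lambda-\rho M_f$. The case $k=0$ is clear.

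Assume $W_k\le\overline W$, and let $\Phi(x)=\frac1{2\rho}(\|[\lambda_k+\rho f(x,\hat\theta_k)]_+\|^2-\|\lambda_k\|^2)$. This function is convex. On $X$ its gradient is Lipschitz with constant $\rho M_{\nabla f}^2+L_{\nabla f}(\|\lambda_k\|_1+\rho M_f)$, which is at most $1/\gamma$ by \eqref{eq:step}. The primal update is a projected gradient step for $g_k^\top x+\Phi(x)$, and $\|g_k\|\le3M_F$. Hence
\[
\Phi(x_{k+1})\le\Phi(\hat x)+3M_FD_X+\tfrac1{2\gamma}\big(\|x_k-\hat x\|^2-\|x_{k+1}-\hat x\|^2\big).
\]
Here $\Phi(x_{k+1})=\frac1{2\rho}(\|\lambda_{k+1}\|^2-\|\lambda_k\|^2)$ and $\Phi(\hat x)\le-\varsigma\|\lambda_k\|_1+J\rho\varsigma^2/2$. Thus
\[
W_{k+1}\le W_k+\varsigma(\Lambda_0-\|\lambda_k\|_1).
\]
If $\|\lambda_k\|_1\ge\Lambda_0$, then $W_{k+1}\le W_k$. Otherwise $W_k\le\overline W-\varsigma\Lambda_0$. In both cases $W_{k+1}\le\overline W$.

For the second claim, put $v=\rho f(x_{k-1},\hat\theta_{k-2})$, so that $\lambda_{k-1}=\Pi_{\mathcal M}[\lambda_{k-2}+v]$. Then
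\[
\Pi_{\mathcal M}[\lambda_{k-1}+v]=\Pi_{\mathcal M}[2\lambda_{k-1}-\lambda_{k-2}].
\]
Indeed, in a coordinate that was not clipped, $v$ equals $\lambda_{k-1}-\lambda_{k-2}$. In a coordinate clipped at $0$ or at $\bar\lambda$, both sides equal that endpoint. The claim follows because $\lambda_k\in\mathcal M$ and $\Pi_{\mathcal M}$ is nonexpansive. \qed

\section{Proof of Lemma \ref{lem:res}}\label{app:res}
Let $Z=X\times\mathcal M$. For $k\ge1$ the two projections give $\mathsf n_k=(\mathsf n_k^x,\mathsf n_k^\lambda)\in\mathcal N_Z(z_k)$ with
\begin{equation}\label{eq:updates}
\begin{aligned}
x_k-x_{k-1}+\gamma\big(g_{k-1}+\Jf(x_{k-1},\hat\theta_{k-1})^\top\hat\lambda_{k-1}\big)+\mathsf n_k^x&=0,\\
\lambda_k-\lambda_{k-1}-\rho f(x_k,\hat\theta_{k-1})+\mathsf n_k^\lambda&=0 .
\end{aligned}
\end{equation}
Put $v=T(z_K)+(\mathsf n_K^x/\gamma,\mathsf n_K^\lambda/\rho)\in T(z_K)+\mathcal N_Z(z_K)$. Substituting \eqref{eq:updates}, and using Lemma \ref{lem:dual} and Lipschitz continuity, bounds $\|v\|$ by the right-hand side in the lemma. It remains to show that $\cR(z_K)\le C\|v\|$.

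If no coordinate of $\lambda_K$ equals $\bar\lambda$, then $\mathcal N_Z(z_K)=\mathcal N_{X\times\R_+^J}(z_K)$, so $\cR(z_K)\le\|v\|$. Otherwise we are in case (a). Inequality \eqref{eq:test} still holds for $v$, because $(y,0)\in Z$. With $y=\hat x$ it gives
\[
(D_X+\Lambda)\|v\|\ge\varsigma\bar\lambda-M_FD_X\ge\varsigma\bar\lambda/2 .
\]
Since $\cR(z_K)\le\|T(z_K)\|\le C$, the claim follows. \qed

\section{Proof of Lemma \ref{lem:window}}\label{app:window}
Relabel time by $t=k-(K-N)$, so that the window is $0\le t\le N$. Write $\Psi_t=(F_t,f_t,\Jf_t)$. For random primal-dual vectors we use
\[
\langle z,z'\rangle=\E\big[x^\top x'/\gamma+\lambda^\top\lambda'/\rho\big],\qquad|z|^2=\langle z,z\rangle .
\]
Define $A_t(z)=(\gamma F_t(x),0)$ and $G_t(z)=(\gamma\Jf_t(x)^\top\lambda,-\rho f_t(x))$. The map $A_t$ is monotone and $\gamma L_F$-Lipschitz. Let
\[
B_t(x';x)=f_t(x')-f_t(x)-\Jf_t(x)(x'-x)\ge0 .
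\]
Direct expansion gives
\begin{equation}\label{eq:slack}
\langle G_t(z)-G_t(z'),z-z'\rangle=\E\big[\lambda^\top B_t(x';x)+\lambda'^\top B_t(x;x')\big]\ge0 .
\end{equation}
For $t\ge1$ put $S_t=\big(\E[\lambda_t^\top B_t(x_{t-1};x_t)]\big)^{1/2}$.

\paragraph{Step 1: An averaged recursion.}
Let $a_t=(\gamma F(x_t,\hat\theta_t),0)$ and $b_t=G_t(z_t)+\mathsf n_t$, where we reset $\mathsf n_0=0$. For $t\ge1$, \eqref{eq:updates} reads
\begin{gather}
z_t-z_{t-1}+2a_{t-1}-a_{t-2}+b_t=q_t,\label{eq:rec}\\
q_t\triangleq\Big(\gamma\big[\Jf_t(x_t)^\top\lambda_t-\Jf(x_{t-1},\hat\theta_{t-1})^\top\hat\lambda_{t-1}\big],\ \rho\big[f(x_t,\hat\theta_{t-1})-f_t(x_t)\big]\Big).\notag
\end{gather}
Without constraints, a geometric average turns the forward-reflected step into a reflected gradient step; see \cite[Section 3.1]{TN}. We apply this average to the iterates and also to the vectors $b_t$. Set $y_0=z_0$, $\bar b_0=b_0$, $u_0=h_0=0$, and for $t\ge1$,
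\[
y_t=\tfrac12(y_{t-1}+z_t),\quad\bar b_t=\tfrac12(\bar b_{t-1}+b_t),\quad u_t=y_t-y_{t-1},\quad h_t=u_t-u_{t-1}.
\]
These vectors are $\cF_t$-measurable, $y_t$ lies in the convex hull of the iterates, and $z_t=y_t+u_t$. Consequently
\begin{equation}\label{eq:ids}
z_t-z_{t-1}=u_t+h_t,\qquad y_t-z_{t-1}=h_t,\qquad z_t-2z_{t-1}+z_{t-2}=2h_t-h_{t-1}.
\end{equation}
The first two identities hold for $t\ge1$, and the third for $t\ge2$. For $t\ge0$ define
\[
\bar q_t=u_t+a_{t-1}+\bar b_t,\qquad p_t=u_t+A_t(y_t)+\bar b_t .
\]
By \eqref{eq:rec}, $\bar q_t=\frac12(\bar q_{t-1}+q_t)$ for $t\ge1$. Also $|\bar q_0|,|p_0|\le C$.

Let $e_1=1$ and $e_t=\xi_{t-1}+\xi_{t-2}+\zeta_t+\zeta_{t-1}$ for $t\ge2$. The uniform distances from $\Psi_t$ to $\Psi(\cdot,\hat\theta_{t-1})$ and to $\Psi(\cdot,\hat\theta_{t-2})$ have $L^2$ norm at most $Ce_t$. Since $p_t-\bar q_t=A_t(y_t)-a_{t-1}$, \eqref{eq:ids} gives
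\begin{equation}\label{eq:p}
|p_t|\le|\bar q_t|+\gamma L_F|h_t|+Ce_t .
\end{equation}
Up to an error of norm $Ce_t$, the dual part of $q_t$ is zero and its primal part is
\[
\gamma\big(\Jf_t(x_t)-\Jf_t(x_{t-1})\big)^\top\lambda_t+\gamma\Jf_t(x_{t-1})^\top(\lambda_t-\hat\lambda_{t-1}).
\]
A convex function $\phi$ on $\R^n$ with an $L$-Lipschitz gradient satisfies \cite[Theorem 2.1.5]{Nes}
\[
\|\nabla\phi(x)-\nabla\phi(x')\|^2\le2L\big(\phi(x')-\phi(x)-\nabla\phi(x)^\top(x'-x)\big).
\]
We bound the first term by applying this to $\phi=\lambda_t^\top f_t$ with $L=\Lambda L_{\nabla f}$. We bound the second by Lemma \ref{lem:dual} and \eqref{eq:ids}. With $\kappa_1=\sqrt{2\gamma\Lambda L_{\nabla f}}$ and $\kappa_2=\sqrt{\gamma\rho}M_{\nabla f}$, this gives
\begin{equation}\label{eq:q}
|q_t|\le\kappa_1S_t+\kappa_2|2h_t-h_{t-1}|+Ce_t .
\end{equation}
For $t=1$, \eqref{eq:q} holds simply because $q_1$ is bounded.

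\paragraph{Step 2: A one-step inequality.}
We have $y_t=\sum_{i=0}^t\pi_{t,i}z_i$ and $\bar b_t=\sum_{i=0}^t\pi_{t,i}b_i$, where $\pi_{t,0}=2^{-t}$ and $\pi_{t,i}=2^{-(t-i+1)}$ for $i\ge1$. Consider the covariance
\[
\Gamma_t\triangleq\sum_{i=0}^t\pi_{t,i}\langle b_i,z_i\rangle-\langle\bar b_t,y_t\rangle=\sum_{0\le i<j\le t}\pi_{t,i}\pi_{t,j}\langle b_j-b_i,z_j-z_i\rangle .
\]
The first expression gives $\Gamma_0=0$ and
\[
\Gamma_t-\tfrac12\Gamma_{t-1}=\tfrac14\langle b_t-\bar b_{t-1},z_t-y_{t-1}\rangle=\langle\bar b_t-\bar b_{t-1},u_t\rangle .
\]
Let $P_t=\langle A_t(y_t)-A_{t-1}(y_{t-1}),u_t\rangle$. Subtract the definitions of $p_t$ and $p_{t-1}$ and take the inner product with $u_t$. This yields
\[
\langle h_t-p_t+p_{t-1},u_t\rangle+P_t+\Gamma_t-\tfrac12\Gamma_{t-1}=0 .
\]
We use the potential $V_t=\frac12|u_t-p_t|^2+\frac12|p_t|^2$, which is of the type used for the reflected gradient method in \cite{CZ}. It satisfies $\frac14|u_t|^2\le V_t\le|u_t|^2+\frac32|p_t|^2$, and
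\[
V_t-V_{t-1}=\langle h_t-p_t+p_{t-1},u_t\rangle-\tfrac14|h_t|^2-|\tfrac12h_t+p_{t-1}|^2+|p_t|^2 .
\]
Therefore
\begin{equation}\label{eq:onestep}
V_t-V_{t-1}+\tfrac14|h_t|^2+P_t+\Gamma_t-\tfrac12\Gamma_{t-1}\le|p_t|^2 .
\end{equation}

\paragraph{Step 3: The motion of the data.}
For $i<j$ write
\begin{align*}
\langle b_j-b_i,z_j-z_i\rangle={}&\langle G_j(z_j)-G_j(z_i)+\mathsf n_j-\mathsf n_i,\ z_j-z_i\rangle\\
&+\sum_{l=i+1}^j\langle G_l(z_i)-G_{l-1}(z_i),\ z_j-z_i\rangle .
\end{align*}
The first term is nonnegative by \eqref{eq:slack} and monotonicity of the normal cones of $X$ and $\mathcal M$. For $(i,j)=(t-1,t)$ it is at least $S_t^2$. To handle the sum, note from \eqref{eq:ids} that
\[
|z_j-z_i-(j-i)u_i|\le2(j-i)\sum_{l'=i+1}^j|h_{l'}| .
\]
For $l>i$, both $z_i$ and $u_i$ are $\cF_{l-1}$-measurable, and $\lambda_i$ is bounded. Conditioning on $\cF_{l-1}$ gives
\[
|\langle G_l(z_i)-G_{l-1}(z_i),u_i\rangle|\le C\nu_l|u_i| .
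\]
We also have $|G_l(z_i)-G_{l-1}(z_i)|\le C\zeta_l$. In the same way, monotonicity of $A_t$ gives
\[
P_t\ge\langle A_t(y_{t-1})-A_{t-1}(y_{t-1}),u_{t-1}+h_t\rangle\ge-C(\nu_t|u_{t-1}|+\zeta_t|h_t|).
\]
Now use $\pi_{t,t-1}\pi_{t,t}\ge\frac18$ and $\pi_{t,i}\pi_{t,j}\le2^{-d}$, where $d=t-i$. We obtain
\begin{equation}\label{eq:deficit}
\Gamma_t\ge\tfrac18S_t^2-CE_t,\qquad P_t\ge-CE_t,
\end{equation}
where
\[
E_t\triangleq\sum_{d=1}^t2^{-d}d^2\sum_{l,l'=t-d+1}^t\big(\nu_l|u_{t-d}|+\zeta_l|h_{l'}|\big).
\]

\paragraph{Step 4: Weighted summation.}
Let $t_0\ge3$ be a constant to be chosen. Put $\tau_t=t+t_0$ and $\chi=1+1/t_0$, so that $\tau_{t+1}\le\chi\tau_t$. For a sequence $v$ of scalars or random vectors, let $\wn v^2=\sum_{t=1}^N\tau_t^2|v_t|^2$. Since $\tau_t\le(1+d)\tau_l$ for $l\ge t-d\ge0$, Cauchy--Schwarz at each fixed set of lags gives
\begin{equation}\label{eq:E}
\sum_{t=1}^N\tau_t^2E_t\le\sum_{d\ge1}2^{-d}d^4(1+d)^2\big(\wn\nu\wn u+\wn\zeta\wn h\big)\le C\big(\wn\nu\wn u+\wn\zeta\wn h\big).
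\end{equation}
Multiply \eqref{eq:onestep} by $\tau_t^2$ and sum over $1\le t\le N$. The total coefficient of $\Gamma_t$ lies between $(1-\chi^2/2)\tau_t^2>0$ and $\tau_t^2$. Moreover $\tau_{t+1}^2-\tau_t^2\le3\tau_t\le3\tau_t^2/t_0$. Define
\[
\mathcal D^2=\tfrac14\wn h^2+\tfrac{2-\chi^2}{16}\wn S^2,\qquad U=\sum_{t=1}^N\tau_t|u_t|^2 .
\]
Using \eqref{eq:deficit}, \eqref{eq:E} and the upper bound on $V_t$, we get
\begin{equation}\label{eq:summed}
\tau_N^2V_N+\mathcal D^2\le\tau_1^2V_0+3U+(1+5/t_0)\wn p^2+C\big(\wn\nu\wn u+\wn\zeta\wn h\big).
\end{equation}
The recursion for $\bar q_t$ gives $(2-\chi)\wn{\bar q}\le\wn q+\tau_1|\bar q_0|$. Combining this with \eqref{eq:p}, \eqref{eq:q} and Cauchy--Schwarz, and noting that $\wn e\ge\tau_1$, we find
\[
\wn p\le\Big(\gamma L_F+\frac{2+\chi}{2-\chi}\kappa_2\Big)\wn h+\frac{\kappa_1}{2-\chi}\wn S+C\wn e\le\kappa(\chi)\mathcal D+C\wn e,
\]
where
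\[
\kappa(\chi)^2=4\Big(\gamma L_F+\frac{2+\chi}{2-\chi}\kappa_2\Big)^2+\frac{16\kappa_1^2}{(2-\chi^2)(2-\chi)^2}.
\]
Condition \eqref{eq:step} says that $\kappa(1)<1$. Fix $t_0$ so large that $(1+5/t_0)\kappa(\chi)^2<1$. By Young's inequality, \eqref{eq:summed} becomes
\begin{equation}\label{eq:absorbed}
\tau_N^2V_N+c\,\mathcal D^2\le C\big(1+U+\wn e^2+\wn\nu\wn u+\wn\zeta\wn h\big).
\end{equation}

\paragraph{Step 5: Interpolation.}
We bound $U$ by a discrete inequality of Landau--Kolmogorov type. Let $Q_t=\langle u_t,y_t-y_N\rangle$. Then $Q_0=Q_N=0$, and
\[
|u_t|^2=Q_t-Q_{t-1}-\langle h_t,y_{t-1}-y_N\rangle,\qquad
Q_t\ge\tfrac12\big(|y_t-y_N|^2-|y_{t-1}-y_N|^2\big).
\]
The $y_t$ are bounded, so summation by parts gives
\[
U=-\sum_{t=1}^{N-1}Q_t-\sum_{t=1}^N\tau_t\langle h_t,y_{t-1}-y_N\rangle\le C+C\sqrt N\wn h .
\]
Next, $\wn h\le2\mathcal D$, $\wn e^2\le C(1+N^2\Xi^2)$ and $\wn\zeta\le CN\Xi$. Since $\wn u^2\le\tau_NU$, we also have
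\[
\wn\nu\wn u\le U+\tau_N\wn\nu^2\le U+CN^2\Xi^2 .
\]
Insert these bounds in \eqref{eq:absorbed} and absorb the terms that are linear in $\mathcal D$. The result is
\[
\tau_N^2V_N+\mathcal D^2\le C(N+N^2\Xi^2).
\]
As $\tau_{N-1}\ge N$, each of $|u_N|^2$, $|h_N|^2$ and $|h_{N-1}|^2$ is at most $C(1/N+\Xi^2)$. The lemma follows from $z_N-z_{N-1}=u_N+h_N$ and $z_{N-1}-z_{N-2}=u_N-h_N+h_{N-1}$. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
The residual is bounded, so we may assume that $K$ is large. We begin with the standard estimate for the learner. Let $\Delta_k=\E[H(\theta^*)^\top(\theta_k-\theta^*)]$, which is nonnegative by \eqref{eq:SVI}. Nonexpansiveness of $\Pi_\Theta$ and strong monotonicity give
\[
\E\|\theta_{k+1}-\theta^*\|^2\le\frac{k-1}{k+1}\E\|\theta_k-\theta^*\|^2-2\eta_k\Delta_k+(M_H^2+\sigma^2)\eta_k^2 .
\]
Multiplying by $k(k+1)$ and summing from $k=1$ yields
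\begin{equation}\label{eq:sa}
\E\|\theta_k-\theta^*\|^2\le\frac C{k+1},\qquad\sum_{k=1}^Kk\Delta_k\le CK .
\end{equation}
Hence $\|\hat\theta_k-\theta^*\|_{L^2}\le C(k+1)^{-1/2}$ under both options. Lemmas \ref{lem:res} and \ref{lem:window} now give, for $2\le N\le K$,
\begin{equation}\label{eq:master}
\E\cR(z_K)^2\le C(1/N+\Xi^2).
\end{equation}

\paragraph{Part (i): smoothing in time.}
Let $N_0=\lceil K^{4/5}\rceil$ and $\beta=K^{-2/5}$. By \eqref{eq:sa}, we can choose $N\in[N_0,2N_0]$ such that $k_0=K-N\ge K/2$ satisfies $\Delta_{k_0}\le C/N_0$. Take $\widetilde\Psi=\Psi$ and
\[
\vartheta_{k_0}=\theta_{k_0},\qquad\vartheta_{k+1}=(1-\beta)\vartheta_k+\beta\theta_{k+1}.
\]
Put $d_k=\theta_k-\vartheta_k$. Then $d_{k_0}=0$ and
\[
d_{k+1}=(1-\beta)(\theta_{k+1}-\vartheta_k),\qquad\vartheta_{k+1}-\vartheta_k=\frac\beta{1-\beta}d_{k+1}.
\]
Thus $\xi_k\le C\|d_k\|_{L^2}$ and $\nu_k\le\zeta_k\le C\beta\|d_k\|_{L^2}$. Since $N\beta^2\le C$, it follows that $\Xi^2\le C\sum_{k=k_0}^K\E\|d_k\|^2$.

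By \eqref{eq:sa}, both $d_k$ and $H(\theta_k)-H(\theta^*)$ have $L^2$ norm at most $CK^{-1/2}$ in the window. Since $\vartheta_k\in\Theta$, nonexpansiveness gives
\[
(1+\beta)\E\|d_{k+1}\|^2\le\E\|\theta_{k+1}-\vartheta_k\|^2\le\E\|d_k\|^2-2\eta_k\E[H(\theta^*)^\top d_k]+CK^{-2}.
\]
By \eqref{eq:SVI}, the partial sums of the middle expectation satisfy
\[
\sum_{l=k_0}^k\E[H(\theta^*)^\top d_l]=\frac{1-\beta}\beta\,\E[H(\theta^*)^\top(\vartheta_k-\theta_{k_0})]\ge-\frac{\Delta_{k_0}}\beta .
\]
The $\eta_k$ are positive and decreasing, so Abel summation gives $\sum_{k=k_0}^{K-1}\eta_k\E[H(\theta^*)^\top d_k]\ge-\eta_{k_0}\Delta_{k_0}/\beta$. Therefore
\[
\sum_{k=k_0}^K\E\|d_k\|^2\le\frac C\beta\Big(\frac N{K^2}+\frac1{K\beta N_0}\Big)\le CK^{-4/5}.
\]
Now \eqref{eq:master} proves (i).

\paragraph{Part (ii): smoothing in the parameter.}
Since $\Theta$ is bounded, it suffices to treat $s\in[1,4/3]$. Let $\delta=K^{-4/(s+4)}$ and $N=\lfloor\delta^{-s}/2\rfloor$. Then $\delta\le K^{-3/4}$, $\delta^s\ge1/K$ and $N\le K/2$. Fix a smooth radial probability density $\phi$ centered at $\theta^*$ and supported within distance $R/2$ of it. Take $\vartheta_k=\theta_k$ and
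\[
\widetilde\Psi(x,\theta)=\int\Psi\big(x,\theta+\delta(v-\theta)\big)\phi(v)\,dv .
\]
This averaging preserves monotonicity and convexity in $x$, as well as all the bounds and Lipschitz constants. It therefore defines a reference sequence. A change of variables shows that $\widetilde\Psi$ is smooth in $\theta$, with
\[
\partial_\theta^2\widetilde\Psi(x,\theta)=\Big(\frac{1-\delta}\delta\Big)^2\int\Psi\big(x,\theta+\delta(v-\theta)\big)\otimes\nabla^2\phi(v)\,dv .
\]
We have $\Psi(x,\theta+\delta(v-\theta))=\Psi(x,\theta)+\delta B(v-\theta)+O(\delta^s)$, where $B=\partial_\theta\Psi(x,\theta)$ if $s>1$ and $B=0$ if $s=1$. Affine functions of $v$ integrate to zero against $\nabla^2\phi$. Hence, on $X\times\Theta$,
\begin{equation}\label{eq:moll}
\|\widetilde\Psi-\Psi\|\le C(\delta\|\theta-\theta^*\|+\delta^s),\qquad\|\partial_\theta\widetilde\Psi\|\le C,\qquad\|\partial^2_\theta\widetilde\Psi\|\le C\delta^{s-2}.
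\end{equation}

Let $\hat H=H(\theta_k)+w_{k+1}$. The projection in the learning step moves its argument by at most $\eta_k\|\hat H\|$. It is active only if $\|\theta_k-\theta^*\|+\eta_k\|\hat H\|\ge R$. So the displacement is at most $\eta_k\|\hat H\|(\|\theta_k-\theta^*\|+\eta_k\|\hat H\|)/R$. Also $H(\theta^*)=0$, because $\theta^*$ is interior. It follows that
\[
\|\E[\theta_{k+1}-\theta_k\mid\cF_k]\|\le C\eta_k(\|\theta_k-\theta^*\|+\eta_k),\qquad
\E[\|\theta_{k+1}-\theta_k\|^2\mid\cF_k]\le C\eta_k^2 .
\]
With \eqref{eq:sa}, \eqref{eq:moll} and Taylor's formula, these bounds give
\[
\xi_k\le C\delta^s,\qquad\zeta_k\le C/K,\qquad\nu_k\le C\big(K^{-3/2}+\delta^{s-2}K^{-2}\big).
\]
Since $K^{-4}=\delta^{s+4}$,
\[
\Xi^2\le C\big(N\delta^{2s}+NK^{-2}+N^2K^{-3}+N^2\delta^{2s-4}K^{-4}\big)\le C\delta^s .
\]
By \eqref{eq:master}, $\E\cR(z_K)^2\le C\delta^s=CK^{-4s/(s+4)}$.

\paragraph{Part (iii): averaged input.}
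Take $\widetilde\Psi=\Psi$, $\vartheta_k=\hat\theta_k$ and $N=\lfloor K/2\rfloor$. Then $\xi_k=0$. Since $\hat\theta_k-\hat\theta_{k-1}=(\theta_k-\hat\theta_{k-1})/(k+1)$, we have $\nu_k\le\zeta_k\le CK^{-3/2}$. Hence $\Xi^2\le C/K$, and \eqref{eq:master} completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\paragraph{A forced rotation.}
Parts (i) and (ii) use the same decision problem. Identify $\R^2$ with $\mathbb C$, let $X$ be the unit disc, and take $f\equiv-1$, so that all multipliers remain zero. Let $a=\min\{1/2,1/(144\gamma)\}$ and
\[
F(x,\theta)=-\ii\,\frac{\sin\omega\cos\omega}\gamma\,x-a\,\psi(\theta).
\]
The frequency $\omega$, which tends to $0$ as $K\to\infty$, and the function $\psi$ are chosen below. The linear part is skew, so $F(\cdot,\theta)$ is monotone. Start from $x_0=0$ and $\theta_0=\theta^*=0$. Write $\psi_k=\psi(\theta_k)$, with $\psi_{-1}=\psi_0$. We will arrange that, for $0\le k<K$,
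\begin{equation}\label{eq:force}
|\psi_k|\le4\omega^2,\qquad|\psi_k-\psi_{k-1}|\le4\omega^{5/2},
\end{equation}
and that
\begin{equation}\label{eq:reson}
\Big|\sum_{k=0}^{K-1}(\cos\omega)^{K-1-k}\ee^{-\ii k\omega}\,\E\psi_k\Big|\ge c .
\end{equation}
We claim that these conditions imply $\E\,\Gap_0(x_K)\ge c\,\omega$.

Let $\alpha=\ee^{\ii\omega}\cos\omega$, $\alpha'=\ii\,\ee^{-\ii\omega}\sin\omega$ and $v_k=x_k-\alpha'x_{k-1}$. Then $\alpha\alpha'=\ii\sin\omega\cos\omega$ and $\alpha+\alpha'=1+2\alpha\alpha'$. Without the projection, the primal update is therefore
\[
v_{k+1}=\alpha v_k+\gamma a(2\psi_k-\psi_{k-1}),\qquad v_0=0 .
\]
For $\omega\le1/2$ we have $1-\cos\omega\ge\omega^2/3$. Thus \eqref{eq:force} gives $|v_k|\le36\gamma a$ and $|x_k|\le72\gamma a\le1/2$ for $k\le K$. So the projection is indeed inactive. Solving the recursion and using \eqref{eq:force} and \eqref{eq:reson} gives $|\E v_K|\ge\gamma a(c-12\sqrt\omega)$. Hence $\E|x_K|$ is bounded below by a positive constant for large $K$. The claim follows from
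\[
\Gap_0(x_K)\ge\frac{\sin\omega\cos\omega}\gamma|x_K|-8a\omega^2 .
\]

Below, $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs, $(\cF_k)$ is their filtration, $\eta_k=1/(k+1)$, and $w_{k+1}=0$ for $k\ge K$.

\paragraph{Part (i).}
Let $\ell=\lfloor K^{2/5}\rfloor$, $\omega=\pi/(4\ell)$ and $\delta=\sqrt\ell/K$. Take
\[
\Theta=[0,2],\qquad H(\theta)=\theta+2/\sqrt\ell,\qquad\psi(\theta)=\theta .
\]
Let $I_k=1$ if $k\ge K/2$, $(k\bmod8\ell)<\ell$ and $\theta_k\le\delta$, and let $I_k=0$ otherwise. For $k<K$ set $w_{k+1}=-\frac{k+1}KI_k\varepsilon_{k+1}$. Then
\[
\theta_{k+1}=\big[\theta_k-d_k+I_k\varepsilon_{k+1}/K\big]_+,\qquad d_k\triangleq\frac{\theta_k+2/\sqrt\ell}{k+1}.
\]
We have $\theta_k=0$ for $k\le\lceil K/2\rceil$, and $\theta_k\le\delta+1/K\le2\delta$ always. For $K/2\le k<K$ this gives $2\delta/\ell\le d_k\le8\delta/\ell$. In particular $|\theta_k-\theta_{k-1}|\le2/K$ for large $K$. Since $K\ge\ell^{5/2}$, \eqref{eq:force} holds.

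After $\ell$ noiseless steps the estimate is back at zero. Thus $\theta_k>0$ only if $0<(k\bmod8\ell)<2\ell$, and then $(k\omega\bmod2\pi)\in[0,\pi/2]$. The left side of \eqref{eq:reson} is therefore at least
\begin{equation}\label{eq:pulse}
2^{-1/2}\sum_{k=0}^{K-1}(\cos\omega)^{K-1-k}\,\E\theta_k .
\end{equation}
For $y,b\ge0$ we have $\frac12([y+b]_+^2+[y-b]_+^2)\ge y^2+b^2/2$. For $y\in\R$ and $d\ge0$ we have $[y-d]_+^2\ge[y]_+^2-2d[y]_+$. So, for $K/2\le k<K$,
\[
\E[\theta_{k+1}^2\mid\cF_k]\ge\theta_k^2+\frac{I_k}{2K^2}-\frac{16\delta}\ell\Big(\theta_k+\frac1K\Big).
\]
Sum this over a period between consecutive multiples of $8\ell$ in $[K/2,K]$. Let $\Sigma$ be the sum of $\E\theta_k$ over that period. The estimate vanishes at both ends, and $I_k\ge1-\theta_k/\delta$ during the first $\ell$ steps. Using $K^{-2}=\delta^2/\ell$, we get
\[
0\ge\frac{\delta^2}2-\frac{33\,\delta}{2\ell}\Sigma-\frac{128\,\delta^2}{\sqrt\ell}.
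\]
Hence $\Sigma\ge\ell\delta/40$ for large $K$. The last $\ell$ complete periods before $K$ lie in $[K-16\ell^2,K]\subset[K/2,K]$. On them the weights in \eqref{eq:pulse} are at least $(\cos\omega)^{16\ell^2}\ge c$. So \eqref{eq:pulse} is at least $c\,\ell^2\delta=c\,\ell^{5/2}/K$, which is bounded below. This proves \eqref{eq:reson} and hence (i).

\paragraph{Part (ii).}
Let $\delta=K^{-4/(s+4)}$ and $\omega=K^{-2s/(s+4)}$. Then $\omega^2=\delta^s$, $\delta\sqrt\omega=1/K$ and $K\omega^2\ge1$. Take
\[
\Theta=[-2,2],\qquad H(\theta)=\theta,\qquad\psi(\theta)=\delta^s\ee^{\ii\theta/\delta}.
\]
We have $|\psi'|\le1$ and $|\psi'(\theta)-\psi'(\theta')|\le2|\theta-\theta'|^{s-1}$, so the data are $C^s$ with $L_s\le1$. Put $\varphi_k=\theta_k/\delta-k\omega$, and for $k<K$ set $w_{k+1}=-\frac{k+1}K\sqrt{2+\cos\varphi_k}\,\varepsilon_{k+1}$. Then
\[
\theta_{k+1}=\frac k{k+1}\theta_k+\frac{\sqrt{2+\cos\varphi_k}}K\,\varepsilon_{k+1}.
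\]
By induction, $|\theta_k|\le\sqrt3\,k/K$ and $\E\theta_k^2\le3k/K^2$ for $k\le K$. So the projection is inactive and $|\theta_k-\theta_{k-1}|\le2\sqrt3/K$. This gives \eqref{eq:force}. The phase satisfies
\[
\varphi_{k+1}=\varphi_k-\omega-\frac{\theta_k}{(k+1)\delta}+\sqrt{\omega(2+\cos\varphi_k)}\,\varepsilon_{k+1},\qquad
\frac{\E|\theta_k|}{(k+1)\delta}\le\sqrt{\frac{3\omega}{k+1}} .
\]
Let $m_j(k)=\E\,\ee^{\ii j\varphi_k}$. Averaging over $\varepsilon_{k+1}$ produces the factor
\[
\cos\Big(j\sqrt{\omega(2+\cos\varphi_k)}\Big)=1-\tfrac12j^2\omega(2+\cos\varphi_k)+O(\omega^2).
\]
For $j=1,2$ it follows that
\begin{equation}\label{eq:fourier}
m_j(k+1)-m_j(k)=-\omega\Big[(j^2+\ii j)m_j(k)+\frac{j^2}4\big(m_{j-1}(k)+m_{j+1}(k)\big)\Big]+O\Big(\omega^2+\sqrt{\frac\omega{k+1}}\Big).
\end{equation}
Let $W=\sum_{k<K}(\cos\omega)^{K-1-k}$. Since $K\omega^2\ge1$, we have $W\ge c\,\omega^{-2}$. Denote by a bar the average over $0\le k<K$ with weights $(\cos\omega)^{K-1-k}/W$. These weights increase in $k$ and are at most $C\omega^2$. By summation by parts, the left side of \eqref{eq:fourier} has average $O(\omega^2)$. Splitting the sum at $k=\omega^{-2}$ shows that $(k+1)^{-1/2}$ has average $O(\omega)$. Since $m_0=1$, we obtain
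\[
(1+\ii)\bar m_1+\tfrac14(1+\bar m_2)=O(\sqrt\omega),\qquad(4+2\ii)\bar m_2+\bar m_1+\bar m_3=O(\sqrt\omega).
\]
All $|\bar m_j|$ are at most $1$. For large $K$ the second relation gives $|\bar m_2|\le1/2$, and the first then gives $|\bar m_1|\ge1/12$. The left side of \eqref{eq:reson} equals $\omega^2W|\bar m_1|\ge c$. This proves (ii).

\paragraph{Part (iii).}
We use Le Cam's two-point argument. Take $X=[-1,1]$, $\Theta=[-2,2]$, $F(x,\theta)=\theta$, $f\equiv-1$ and $H(\theta)=\theta-\theta^*$, where $\theta^*=\pm b$ and $b=1/(4\sqrt K)$. A query at $\theta$ returns $\theta-Y$, where $Y\in\{-1,1\}$ is a fresh sample with mean $\theta^*$. The Kullback--Leibler divergence between the two laws of $K$ samples is
\[
Kb\log\frac{1+b}{1-b}\le\frac83Kb^2=\frac16 .
\]
By Pinsker's inequality, their total variation distance is less than $1/2$. Hence, for one of the two signs, the output satisfies $\theta^*x\ge0$ with probability at least $1/4$. Since $\Gap_0(x)=b+\theta^*x$ is always nonnegative, and is at least $b$ on this event, its expectation is at least $b/4$. \qed

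\end{document}
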